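# On the convergence of the Polak–Ribière method of shortest residuals: sharp conditions on step sizes and smoothness

Claude

*Autonomous unpublished manuscript*

Pytlak proved that his conjugate gradient algorithm of Polak–Ribière type drives the gradient of a function bounded below to zero, provided that the gradient is Lipschitz continuous and the step sizes $\alpha_k$ are bounded. We weaken each of these hypotheses. If the steps are bounded, uniform continuity of the gradient suffices. If the gradient is Lipschitz continuous, the condition $\sum 1/\alpha_k=\infty$ makes a subsequence of the gradients tend to zero, at an explicit rate. These results are sharp. In dimension at least two, for every concave modulus of continuity of the gradient and every non-decreasing sequence of bounds on the steps, we determine exactly which of the two conclusions is guaranteed. For convex $C^1$ functions with bounded level sets, neither hypothesis is needed.

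## 1. Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x),\qquad f\in C^1, \tag{1.1}$$

and with iterations $x_{k+1}=x_k+\alpha_kd_k$. Write $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$. Building on the methods of Wolfe (1975) and Lemaréchal (1975), Pytlak (1994) proposed the directions

$$d_{k+1}=-\mathrm{Nr}\{g_{k+1},-\beta_{k+1}d_k\},\qquad \beta_{k+1}=\frac{\|g_{k+1}\|^2}{|\langle y_k,g_{k+1}\rangle|}, \tag{1.2}$$

where $\mathrm{Nr}\{a,b\}$ is the point of the segment $[a,b]$ nearest to the origin. This is now known as the Polak–Ribière version of the method of shortest residuals.

His main result (Theorem 3 of that paper) concerns steps satisfying Wolfe-type conditions. If $f$ is bounded below, $\nabla f$ is Lipschitz continuous and $\sup_k\alpha_k<\infty$, then

$$\lim_{k\to\infty}\|g_k\|=0. \tag{1.3}$$

His general results for $C^1$ functions assume a lower bound on $\beta_{k+1}\|d_k\|$, and the last two hypotheses serve to verify it. He also dispensed with the bound on the steps for strongly convex $C^2$ functions with bounded Hessian.

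Dai and Yuan (1999) studied a closely related formulation, again with a Lipschitz gradient. They established global convergence, in the sense that

$$\liminf_{k\to\infty}\|g_k\|=0, \tag{1.4}$$

under the strong Wolfe conditions, and under the Wolfe conditions with bounded steps. They also showed by an example that convergence can fail when the steps are unbounded. Further versions were analysed by Pytlak and Tarnawski (2007). Convergence without a Lipschitz condition is known for some other conjugate gradient formulae designed for that purpose; see Li, Ni and Zhang (2022).

Three questions appear to remain open. Is Lipschitz continuity needed in Pytlak's theorem? How fast may the steps grow? Can both hypotheses be relaxed at once?

To state the answers, call $\omega:[0,\infty)\to[0,\infty)$ a *modulus* if it is continuous, concave and increasing, with $\omega(0)=0$. Write $f\in C^{1,\omega}$ if, for some $H$,

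$$\|\nabla f(x)-\nabla f(z)\|\le H\omega(\|x-z\|)\qquad\text{for all }x,z. \tag{1.5}$$

The Lipschitz case is $\omega'(0):=\lim_{t\downarrow0}\omega(t)/t<\infty$. Suppose that $n\ge2$, that $f\in C^{1,\omega}$ is bounded below, and that $\alpha_k\le M_k$ for a given non-decreasing sequence $\{M_k\}$. We prove that the following table lists exactly which of (1.3) and (1.4) are guaranteed.

| Bounds on the steps | $\omega'(0)<\infty$ | $\omega'(0)=\infty$ |
|---|---|---|
| $\sup M_k<\infty$ | both | both |
| $M_k\to\infty$ and $\sum 1/M_k=\infty$ | (1.4) only | neither |
| $\sum 1/M_k<\infty$ | neither | neither |

Pytlak's theorem is the upper left entry. With a Lipschitz gradient, steps of order $k\log k$ still give (1.4), whereas steps of order $k\log^2k$ need not. With a Hölder gradient of exponent less than one, no growth of $M_k$ is safe.

In the Lipschitz case we also obtain a rate. It is sharp up to a constant factor when the bounds $M_k$ exceed a fixed multiple of the reciprocal Lipschitz constant. All negative results concern steps permitted by the line search conditions, rather than a particular procedure for finding them.

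Several of our tools have precedents. The observation that short steps make a Polak–Ribière method forget its previous direction, and the counting argument in Theorem 3, come from Gilbert and Nocedal (1992). A condition of the form $\sum1/M_k=\infty$ is familiar for the model Hessians of trust region methods (Toint (1988)). Counterexamples with prescribed cycling iterates go back to Powell (1984) and Dai (2002). Mascarenhas (2014) used Whitney extension to realize such data, and Diao (2026) gives a planar example for BFGS whose iterates drift to infinity.

Section 2 states the algorithm and the estimate on which the analysis rests. Section 3 contains the convergence theorems, and Section 4 constructs three examples. In Section 5 we deduce the table and prove that the rate is sharp. Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean, and

$$\delta_k=\|d_k\|,\qquad u_k=d_k/\delta_k,\qquad \ell_k=\alpha_k\delta_k=\|x_{k+1}-x_k\|.$$

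## 2. The algorithm and a basic estimate

**ALGORITHM** Parameters: $0<\mu<\eta<1$. Data: $x_0$.

1. Put $k=0$ and $d_0=-g_0$.
2. If $g_k=0$, stop. Otherwise choose $\alpha_k>0$ such that $x_{k+1}=x_k+\alpha_kd_k$ satisfies
$$f(x_k)-f(x_{k+1})\ge\mu\alpha_k\delta_k^2, \tag{2.1}$$
$$\langle g_{k+1},d_k\rangle\ge-\eta\delta_k^2. \tag{2.2}$$
3. Compute $d_{k+1}$ from (1.2). If $\beta_{k+1}$ is undefined, or if the result is zero, put $d_{k+1}=-g_{k+1}$.
4. Replace $k$ by $k+1$ and return to Step 2.

**REMARK** The safeguard in Step 3 covers two degenerate cases which Pytlak leaves aside. Our examples never invoke it. Our convergence proofs remain valid if the restart $d_{k+1}=-g_{k+1}$ is also made at arbitrary other iterations.

A sequence generated by the Algorithm is called a *run*. Statements about limits refer to infinite runs.

The optimality condition for the nearest point gives $\langle g_k,d_k\rangle\le-\delta_k^2$, with equality unless $d_k=\beta_kd_{k-1}$. In that exceptional case $u_k=u_{k-1}$ and (2.2) applies. Hence, with $\delta_{-1}=0$,

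$$-\max\{\delta_{k-1},\delta_k\}\le\langle g_k,u_k\rangle\le-\delta_k. \tag{2.3}$$

Put $\kappa=(1-\eta)/2$.

**LEMMA 1** At every iteration,

$$\|y_k\|\ge2\kappa\delta_k, \tag{2.4}$$

$$\kappa\|g_{k+1}\|\delta_k\le\|y_k\|\max\{\delta_k,\delta_{k+1}\}. \tag{2.5}$$

If $\langle g_{k+1},u_k\rangle\le\frac12\|g_{k+1}\|$, then moreover

$$\kappa\|g_{k+1}\|\delta_k\le\|y_k\|\,\delta_{k+1}. \tag{2.6}$$

*Proof.* By (2.2) and (2.3), $\langle y_k,u_k\rangle\ge(1-\eta)\delta_k$. This gives (2.4). For the rest we may assume that $G=\|g_{k+1}\|>0$.

Suppose that $\langle g_{k+1},u_k\rangle\le G/2$. Write $d_{k+1}=-a\,g_{k+1}/G+b\,u_k$, where $a=(1-\lambda)G$, $b=\lambda\beta_{k+1}\delta_k$ and $\lambda\in[0,1]$. At a restart take $a=G$ and $b=0$. Then

$$\delta_{k+1}^2\ge a^2+b^2-ab\ge\tfrac14(a+b)^2.$$

Both $G$ and $\beta_{k+1}\delta_k$ are at least $2\kappa G\delta_k/\|y_k\|$. The first claim is (2.4), and the second follows from $\beta_{k+1}\ge G/\|y_k\|$. Thus $a+b$ has the same lower bound, which proves (2.6).

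If instead $\langle g_{k+1},u_k\rangle>G/2$, then $\|y_k\|\ge\langle y_k,u_k\rangle>G/2\ge\kappa G$. So (2.5) holds in both cases. □

**LEMMA 2** If $\{f(x_k)\}$ is bounded below, then $\sum\ell_k\delta_k<\infty$. If, in addition, $\nabla f$ is uniformly continuous on the set of iterates, then $\delta_k\to0$.

*Proof.* The first assertion follows by summing (2.1). If $\delta_k$ stays away from zero along a subsequence, then $\ell_k\to0$ along it. Hence $y_k\to0$ along it, contrary to (2.4). □

## 3. Global convergence

We first remove the Lipschitz condition.

**THEOREM 1** Let $f\in C^1$, and let $\alpha_k\le M$ for all $k$. Then:

(i) every cluster point of $\{x_k\}$ is stationary;

(ii) if $\nabla f$ is uniformly continuous on the set of iterates, in particular if that set is bounded, then either $f(x_k)\to-\infty$ or $\|g_k\|\to0$.

*Proof.* We may assume that $\{f(x_k)\}$ is bounded below, since otherwise $f(x_k)\to-\infty$ and there is no cluster point. By Lemma 2, $\ell_k^2\le M\ell_k\delta_k\to0$. For any $\varepsilon>0$, (2.5) shows that

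$$\|g_{j+1}\|\ge\varepsilon\ \text{ and }\ \|y_j\|\le\kappa\varepsilon/2\quad\Longrightarrow\quad\delta_{j+1}\ge2\delta_j. \tag{3.1}$$

If this doubling occurs for all $j$ with $k\le j\le m-2$, then (2.4) gives

$$\|x_m-x_k\|\le M\sum_{j=k}^{m-1}\delta_j\le2M\delta_{m-1}\le\frac M\kappa\|y_{m-1}\|. \tag{3.2}$$

(i) Suppose that $\bar x$ is a non-stationary cluster point. Choose a closed ball $B$, with centre $\bar x$ and radius $2r$, on which $\|\nabla f\|\ge\varepsilon>0$. Since $\ell_j\to0$ and $\nabla f$ is uniformly continuous on compact sets, there is $K$ such that

$$\|y_j\|\le\kappa\min\{\varepsilon/2,\,r/M\}\qquad\text{whenever }j\ge K\text{ and }x_j\in B.$$

Take $k\ge K$ with $\|x_k-\bar x\|<r$. If all later iterates were in $B$, then $\delta_j\to\infty$ by (3.1), contrary to (2.4). Let $m>k$ be the first index with $x_m\notin B$. Then (3.2) gives $\|x_m-x_k\|\le r$, so that $x_m\in B$. This is a contradiction.

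(ii) Now $y_j\to0$. Fix $\varepsilon>0$. For each large $k$, (3.1) and (2.4) show that there is a first index $m>k$ with $\|g_m\|<\varepsilon$. By (3.2), $\|x_m-x_k\|\to0$ as $k\to\infty$. Uniform continuity then yields $\limsup\|g_k\|\le\varepsilon$. □

Next we keep the Lipschitz condition and allow arbitrary steps.

**THEOREM 2** Let $\nabla f$ be Lipschitz continuous with constant $L$. After any $N\ge1$ steps,

$$\min_{0\le k<N}\|g_k\|^2\le\frac{17}{\mu(1-\eta)^2}\cdot\frac{L^2\,\big(f(x_0)-f(x_N)\big)}{L+\sum_{k<N}1/\alpha_k}. \tag{3.3}$$

In particular, (1.4) holds if $f$ is bounded below and $\sum1/\alpha_k=\infty$.

*Proof.* Put

$$\varepsilon=\min_{k<N}\|g_k\|,\qquad S=\sum_{k<N}1/\alpha_k,\qquad D=\sum_{k<N}\alpha_k\delta_k^2 .$$

Note that $\varepsilon\le\delta_0$. Since $\|y_k\|\le L\alpha_k\delta_k$, inequality (2.4) gives $1/\alpha_k\le L/(2\kappa)$. In particular, $\kappa\varepsilon/\alpha_{N-1}\le L\delta_0/2$. From (2.5) we get

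$$\kappa\varepsilon/\alpha_k\le L(\delta_k+\delta_{k+1}),\qquad 0\le k\le N-2.$$

Adding these bounds and applying the Cauchy–Schwarz inequality, we obtain

$$\kappa\varepsilon S\le2L\sum_{k<N}\delta_k\le2L\sqrt{SD}.$$

Thus $\varepsilon^2S\le16L^2D/(1-\eta)^2$. We also have $\varepsilon^2L\le L\delta_0^2\le LD/\alpha_0\le L^2D/(1-\eta)$. Add the last two estimates and use $\mu D\le f(x_0)-f(x_N)$. □

For example, suppose also that $f$ is bounded below and $\alpha_k=O(k^p)$ with $0\le p<1$. Then a gradient of norm at most $\varepsilon$ is found within $O(\varepsilon^{-2/(1-p)})$ iterations.

For bounded iterates, both hypotheses can be dropped if the line search or the shape of $f$ prevents overshooting. Case (i) below includes the strong Wolfe-type condition $|\langle g_{k+1},d_k\rangle|\le\eta\delta_k^2$. The last assertion extends Theorem 4 of Pytlak (1994).

**THEOREM 3** Let $f\in C^1$, and let $\{x_k\}$ be bounded. Then (1.4) holds in each of the following cases:

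(i) $\langle g_{k+1},d_k\rangle\le\sigma\delta_k^2$ for some constant $\sigma$ and all $k$;

(ii) $f$ is quasiconvex, that is, its sublevel sets are convex.

If $f$ is convex, then $f(x_k)\to\min f$ and $\|g_k\|\to0$.

*Proof.* Suppose that $\|g_k\|\ge\varepsilon>0$ for all $k$. By Lemma 2 and (2.3), $\delta_k\to0$ and $\langle g_k,u_k\rangle\to0$. We claim that

$$\langle g_{k+1},u_k\rangle\to0. \tag{3.4}$$

The lower limit is non-negative by (2.2), and in case (i) the claim follows at once.

If the claim fails in case (ii), then along a subsequence $x_k\to x$, $u_k\to u$ and $x_{k+1}\to x'=x+\ell u$, where

$$f(x')=f(x),\qquad\nabla f(x)\ne0,\qquad\langle\nabla f(x),u\rangle=0,\qquad\langle\nabla f(x'),u\rangle>0.$$

The convex set $\{f\le f(x)\}$ lies in the half-space $\{z:\langle\nabla f(x),z-x\rangle\le0\}$. For small $t>0$ we have $f(x'-tu)<f(x)$, so $x'-tu$ is an interior point of this set. But it lies on the boundary of the half-space. This contradiction proves (3.4).

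For large $k$ we have $\delta_{k+1}<\varepsilon$, so $d_{k+1}\ne-g_{k+1}$. By (1.2), the projections of $u_k$ and $u_{k+1}$ onto $g_{k+1}^{\perp}$ are then positive multiples of each other. The components of both unit vectors along $g_{k+1}$ tend to zero. Hence $u_{k+1}-u_k\to0$.

By (3.4), estimate (2.6) applies for large $k$ and gives $\delta_{k+1}\ge\kappa\varepsilon\delta_k/\|y_k\|$. The gradient is bounded and uniformly continuous on the iterates. So there are $r>0$ and $\rho\in(0,1)$ such that, for large $k$,

$$\delta_{k+1}\ge2\delta_k\ \text{ if }\ell_k\le r,\qquad\delta_{k+1}\ge2\rho\delta_k\ \text{ in any case}.$$

Let $R$ be the diameter of the set of iterates, and fix $m\ge1$ with $2^m\rho^{2R/r}\ge1$. For large $k$ we have $\langle u_j,u_k\rangle\ge\frac12$ whenever $k\le j<k+m$. Therefore

$$\sum_{j=k}^{k+m-1}\ell_j\le2\langle x_{k+m}-x_k,u_k\rangle\le2R.$$

At most $2R/r$ of these steps are longer than $r$. Thus $\delta_{k+m}\ge\delta_k$ for all large $k$, which contradicts $\delta_k\to0$. This proves (1.4).

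If $f$ is convex, (1.4) provides a cluster point which is a minimizer, so $f(x_k)\to\min f$. Every cluster point is then a minimizer, and hence $g_k\to0$. □

## 4. Examples of non-convergence

We work in $\mathbb R^2=\mathbb C$, with $\langle a,b\rangle=\operatorname{Re}(a\bar b)$. An *orbit* consists of distinct points $x_k$, numbers $\varphi_k$ and $\alpha_k>0$, and non-zero vectors $g_k$ and $d_k$. We require that $d_0=-g_0$, that (1.2) and (2.2) hold, and that

$$x_{k+1}=x_k+\alpha_kd_k,\qquad\varphi_k-\varphi_{k+1}\ge\ell_k\delta_k. \tag{4.1}$$

An orbit is a run for every function with $f(x_k)=\varphi_k$ and $\nabla f(x_k)=g_k$.

**LEMMA 3** Suppose that $x_k$, $\varphi_k$ and $g_k$ are bounded and that, for all $k<l$,

$$\begin{aligned}|g_l-g_k|&\le C\,\omega(|x_l-x_k|),\\ |\varphi_l-\varphi_k-\langle g_k,x_l-x_k\rangle|&\le C\,|x_l-x_k|\,\omega(|x_l-x_k|).\end{aligned} \tag{4.2}$$

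Then the orbit is a run for a coercive function $f\in C^{1,\omega}$. The constant $H$ in (1.5) and the gap $f(x_0)-\inf f$ are bounded in terms of $\omega$, $C$ and the bounds on the data.

*Proof.* With $2C$ in place of $C$, (4.2) holds for both orderings of each pair. The Whitney–Glaeser theorem states that planar data satisfying these inequalities are the values and gradients of some $\tilde f\in C^{1,\omega}$, whose constant is at most a fixed multiple of $C$ (Glaeser (1958); see also Azagra and Mudarra (2021), Theorem 1.1).

Let $\chi$ be a smooth function with compact support, equal to one on an open disc containing the points. Take

$$f=\chi\tilde f+(1-\chi)\sqrt{1+|x|^2}.$$

Since $\min\{t,1\}\le\omega(t)/\omega(1)$, bounded Lipschitz maps have modulus $O(\omega)$. The assertions follow from the product rule. □

For bounded data, (4.2) is automatic for pairs of points separated by a fixed positive distance. Also, if a pair satisfies (4.2) with $\omega(t)=t$, then it satisfies (4.2) with any modulus, after a change of $C$.

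A *state* is a pair

$$d=\delta u,\qquad g=-(\delta+i\gamma)u,\qquad\text{where }|u|=1,\ \delta>0,\ \gamma\ge0.$$

Its *shape* is $(\delta,\gamma)$. Note that $\langle g,d\rangle=-\delta^2$. A state $(d',g')$ *follows* $(d,g)$ if (1.2) produces $d'$ from $d,g,g'$, and $\langle g',d\rangle\ge-\eta\delta^2$.

**LEMMA 4** Consider two states with $\gamma'>0$ and $u'=e^{i\theta}u$, where $0<\theta<\pi/2$.

(i) The second follows the first if $\gamma'\tan\theta\ge\delta'$ and

$$\delta\cos\theta=\delta'\,|1-\operatorname{Re}(g/g')|. \tag{4.3}$$

(ii) These conditions hold if $\tan\theta=\delta'/\gamma'$ and $\big||g'|-\gamma\big|=\gamma'\delta/\delta'$. In that case $\langle g',d\rangle=0$ and $|g'-g|=|g'|\delta/\delta'$.

(iii) If the shapes satisfy $\delta\le1$, $\gamma\le3$, $\gamma'\ge1$ and $\delta'\le\delta/20$, then the conditions in (i) hold for some $\theta\in(\pi/3,\pi/2)$ with $\cos\theta\le5\delta'/\delta$.

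*Proof.* (i) The coefficient in (1.2) is $\beta=|1-\operatorname{Re}(g/g')|^{-1}$. By (4.3),

$$\beta d=(\delta'-i\delta'\tan\theta)u',\qquad -g'=(\delta'+i\gamma')u'.$$

The segment joining these points is perpendicular to $u'$ and contains $\delta'u'$. Its nearest point to the origin is therefore $d'$. Also, $\langle g',u\rangle=\gamma'\sin\theta-\delta'\cos\theta\ge0$.

(ii) Here $g'=-i|g'|u$. Hence $\cos\theta=\gamma'/|g'|$, $\operatorname{Re}(g/g')=\gamma/|g'|$ and $g'-g=(\delta+i(\gamma-|g'|))u$. All the assertions follow by substitution.

(iii) The right side of (4.3) is continuous in $\theta$ and is at most $5\delta'$. At $\theta=\pi/3$ it is smaller than the left side. At $\theta=\pi/2$ it is positive, because then $\operatorname{Re}(g/g')=(\gamma\delta'-\delta\gamma')/|g'|^2<0$. So (4.3) holds at an intermediate angle, and there $\gamma'\tan\theta>1>\delta'$. □

Part (iii) also allows us to *attach a start*. Suppose that data have been constructed for $k\ge1$, with $|x_k|\le2$, $\delta_1\le1/20$ and $\gamma_1\ge1$. Then state 1 follows a state of shape $(1,0)$, which satisfies $d_0=-g_0$. Put $\alpha_0=5$, $x_0=x_1-5u_0$ and $\varphi_0=\varphi_1+5$. The point $x_0$ is at distance at least one from all the others, so (4.2) is preserved.

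**LEMMA 5** Let $\zeta=e^{i\pi/3}$. There exist $\tau\in(0,1/20]$ and Lipschitz functions $A$ and $\Gamma$, with values in $[\frac12,1]$ and $[2,3]$ respectively, having the following property. Suppose that $0<e_j\le\tau$ and that $q_j=e_{j+1}/e_j$ satisfies $|q_j-1|\le2\tau$ for all $j\ge0$. Then the states given by

$$u_k=\zeta^k,\qquad(\delta_{2j},\gamma_{2j})=(e_j,1),\qquad(\delta_{2j+1},\gamma_{2j+1})=\big(A(e_j,q_j)e_j,\ \Gamma(e_j,q_j)\big)$$

follow one another.

*Proof.* Take $\theta=\pi/3$ and the successive shapes $(e,1)$, $(ae,\gamma)$, $(qe,1)$. For $a,q>0$, the two instances of (4.3) are implied by

$$2a\left(1-\operatorname{Re}\frac{e+i}{\zeta(ae+i\gamma)}\right)=1,\qquad 2q\left(\operatorname{Re}\frac{ae+i\gamma}{\zeta(qe+i)}-1\right)=a.$$

At $(e,q)=(0,1)$ these equations become $a(2-1/\gamma)-1=0$ and $\gamma-2-a=0$. A solution is

$$a=(\sqrt5-1)/2\in(\tfrac12,1),\qquad\gamma=(3+\sqrt5)/2\in(2,3).$$

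The Jacobian determinant with respect to $(a,\gamma)$ is $2-1/\gamma+a/\gamma^2>0$. The implicit function theorem gives smooth solutions $a=A(e,q)$ and $\gamma=\Gamma(e,q)$ near $(0,1)$. The inequality in Lemma 4(i) holds because $\gamma_k\ge1>\delta_k$. □

In the next three proofs, the constants in $O(\cdot)$ are independent of the indices and of the parameters $T$, $\varepsilon$ and $N_m$. The first orbit circles a hexagon.

**LEMMA 6** Let $\{M_k\}$ be positive and non-decreasing, with $\sum1/M_k<\infty$. There is an orbit satisfying the hypotheses of Lemma 3 for $\omega(t)=t$, with $\sup\alpha_k/M_k<\infty$ and $|g_k|\ge1$ for all $k$.

*Proof.* We first construct a regular summable majorant of a multiple of $1/M_k$. For $t\ge0$ put

$$E(t)=\sum_{m\ge0}\frac{w_m}{(t+2^m)^2},\qquad w_m=1+\frac{4^m}{M_{2^m}}.$$

This function is decreasing, and $\int_0^\infty E=\sum2^{-m}w_m<\infty$ by Cauchy condensation. If $2^m\le j<2^{m+1}$, the $m$th term shows that $E(j)\ge1/(9M_j)$.

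Termwise differentiation gives $|E'|\le2E/t$. It also gives $E''\le6E^2$, since $w_m\ge1$, and $(E')^2\le EE''$, by the Cauchy–Schwarz inequality. Hence $0\le(\log E)''\le6E$.

Put $e_j=E(j+T)$ with $T$ large. Then Lemma 5 applies, $\sum e_j$ is as small as we wish, and

$$|q_{j+1}-q_j|\le|\log q_{j+1}-\log q_j|\le6e_j.$$

The resulting states satisfy $\delta_j\le2\delta_k$ for $j\ge k$, and $\delta_{k-1}=O(\delta_k)$. Since $\Gamma$ is Lipschitz,

$$g_{k+6}-g_k=O(\delta_k). \tag{4.4}$$

Also $e_j\ge E(j)/(1+T)^2$, so that $\inf_kM_k\delta_k>0$.

To place the points, define

$$F_k=3\sum_{j\ge k}\delta_j,\qquad\rho_k=\frac{F_k-F_{k+6}}{\gamma_k},\qquad h_k=1+\rho_k+\rho_{k+6}+\rho_{k+12}+\cdots.$$

Then $\delta_k+\dots+\delta_{k+5}\le\rho_k=O(\delta_k)$ and $1<h_k\le1+F_0$. For $k\ge1$ put

$$x_k=\left(\frac{h_k-2h_{k-1}}{\sqrt3}-ih_k\right)\zeta^k.$$

Direct calculation gives

$$x_{k+1}-x_k=\ell_k\zeta^k,\qquad \ell_k=\tfrac2{\sqrt3}(h_{k+1}-h_k+h_{k-1}).$$

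For large $T$ we have $\ell_k\in[1,2]$ and $|x_k|\le2$. The six residue classes of points then lie near the six vertices of a regular hexagon. Furthermore,

$$x_k-x_{k+6}=\left(\frac{\rho_k-2\rho_{k-1}}{\sqrt3}-i\rho_k\right)\zeta^k=O(\delta_k),$$

and consequently $\langle g_k,x_k-x_{k+6}\rangle=F_k-F_{k+6}+O(\delta_k^2)$. Define

$$\varphi_k=\sum_{j\ge k,\ j\equiv k\ (\mathrm{mod}\ 6)}\langle g_j,x_j-x_{j+6}\rangle=F_k+O(\delta_kF_0).$$

For large $T$ we obtain $\varphi_k-\varphi_{k+1}=3\delta_k+O(\delta_kF_0)\ge2\delta_k$. This proves (4.1).

It suffices to check (4.2) when $k<l$ and $k\equiv l\pmod 6$. Put $s=\delta_k+\dots+\delta_{l-1}$. Then $|x_l-x_k|\ge h_k-h_l\ge s$. By (4.4), $g_j-g_k=O(s)$ for $j=k,k+6,\dots,l$. Therefore

$$\varphi_l-\varphi_k-\langle g_k,x_l-x_k\rangle=\sum_{j=k,k+6,\dots,l-6}\langle g_j-g_k,x_{j+6}-x_j\rangle=O(s^2).$$

Finally, attach a start. For $k\ge1$ we have $\alpha_k\le2/\delta_k$, so $\alpha_k/M_k$ is bounded. □

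The second orbit circles a square. At each corner an overshooting step makes the next direction extremely short. Without a Lipschitz condition, the direction can take arbitrarily many iterations to recover its length.

**LEMMA 7** Let $\omega'(0)=\infty$. For sufficiently small $\varepsilon>0$, put $\varepsilon_m=2^{-m}\varepsilon$. Divide the indices $k\ge1$ into consecutive blocks of arbitrary lengths $N_m\ge2$, $m\ge1$. There is an orbit with $|g_k|\ge1$ for all $k$, such that:

- $\alpha_0=5$;
- $\alpha_k\le3/\varepsilon_m$ at the last index of block $m$, and $\alpha_k=1$ at its other indices;
- the hypotheses of Lemma 3 hold, with bounds independent of $\{N_m\}$.

*Proof.* Give the last state of block $m$ the shape $(\varepsilon_m,1)$. Working backwards through the block, choose $\delta_k>0$ so small that

$$r_k:=\delta_k/\delta_{k+1}\le\min\{\delta_{k+1},\,\omega(\delta_k)\}. \tag{4.5}$$

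This is possible because $t/\omega(t)\to0$ as $t\downarrow0$. Put

$$\gamma_k=(\delta_{k+1}^2+\gamma_{k+1}^2)^{1/2}+\gamma_{k+1}r_k\ge1.$$

By Lemma 4(ii), state $k+1$ follows state $k$ with a turning angle at most $\delta_{k+1}$, and $|g_{k+1}-g_k|=r_k|g_{k+1}|$.

Within a block, $\delta_k$ at least doubles at each step. The sums of the $\delta_k$ and of the $r_k$ over block $m$ are thus at most $2\varepsilon_m$. It follows that $|g_k|\le2$, and that $u_k$ and $g_k$ vary by $O(\varepsilon_m)$ within the block.

The first state of block $m+1$ has $\delta\le\varepsilon_{m+1}^2$. Lemma 4(iii) joins it to block $m$ with a turning angle $\pi/2-O(\varepsilon_m)$. The angular errors are bounded by a geometric series. After one rotation of all the states we therefore have

$$u_k=i^m+O(\varepsilon_m),\qquad g_k=i^{m-1}+O(\varepsilon_m)\qquad\text{in block }m. \tag{4.6}$$

Let $z_m$ denote the first point of block $m$, and give it the value $8\varepsilon_m$. Inside the block put $x_{k+1}=x_k+d_k$ and $\varphi_{k+1}=\varphi_k-\delta_k^2$. All points of the block lie within $2\varepsilon_m^2$ of $z_m$. Begin with $z_1=1+8\varepsilon_1-i$, and choose the length of the step leaving block $m$ so that

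$$\langle z_{m+1},i^m\rangle=1+8\varepsilon_{m+1}.$$

Let $V_m=i^{m-1}+i^{m-2}$. If $|z_m-V_m|\le\frac14$, then (4.6) shows that this length lies in $[1,3]$. Since $\langle z_m,i^{m-1}\rangle=1+8\varepsilon_m$ exactly, it follows that $z_{m+1}=V_{m+1}+O(\varepsilon_m)$, with an absolute constant. For small $\varepsilon$, induction proves these statements for all $m$.

The step leaving block $m$ lowers the value by $4\varepsilon_m-O(\varepsilon_m^2)\ge3\varepsilon_m$. Thus (4.1) and the stated bounds on $\alpha_k$ hold.

Points near different corners are uniformly separated. Two cases of (4.2) remain.

*Case (a).* Let $k<l$ belong to the same block. Its directions make acute angles with one another, so $|x_l-x_k|\ge\delta_{l-1}$. For $k\le j\le l$, (4.5) gives

$$|g_j-g_k|\le2(r_k+\dots+r_{l-1})\le4\delta_{l-1}+2\omega(\delta_{l-1})=O(\omega(\delta_{l-1})).$$

Hence

$$\varphi_l-\varphi_k-\langle g_k,x_l-x_k\rangle=\sum_{j=k}^{l-1}\langle g_j-g_k,d_j\rangle=O\big(\delta_{l-1}\,\omega(\delta_{l-1})\big).$$

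*Case (b).* Let $k$ and $l$ belong to blocks $m<m'$ with $m\equiv m'\pmod4$. Comparing components along $i^{m-1}$ gives $|x_l-x_k|\ge\varepsilon_m$ and

$$\varphi_l-\varphi_k=\langle i^{m-1},x_l-x_k\rangle+O(\varepsilon_m^2).$$

Together with (4.6), this proves (4.2) for the pair, even with $\omega(t)=t$.

Attaching a start completes the construction. □

The third orbit waits near stationary points and, between waits, visits points where the gradient is large.

**LEMMA 8** Let $\{M_k\}$ be positive, non-decreasing and unbounded. There is an orbit satisfying the hypotheses of Lemma 3 for $\omega(t)=t$, with $\sup\alpha_k/M_k<\infty$ and $|g_k|=1$ infinitely often. It also satisfies $|\langle g_{k+1},d_k\rangle|\le\eta\delta_k^2$ for all $k$.

*Proof.* For $m\ge1$ put $\sigma_m=2^{-m}\varepsilon$ and $\varepsilon_m=\sigma_m^2$, with $\varepsilon$ small. Choose $N_m\equiv4\pmod8$ so large that

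$$M_{N_m}\ge1/\varepsilon_m,\qquad t_m:=2^{1-N_m/2}\varepsilon_m\le\eta\varepsilon_m.$$

Define acute angles $\theta_m$ and unit vectors $v_m$ by

$$\tan\theta_m=\frac{\varepsilon_m}{1-\varepsilon_m},\qquad v_{m+1}=-e^{i\theta_m}v_m.$$

Then $\varepsilon_m\le\sin\theta_m\le2\varepsilon_m$. We can choose $v_1$ so that $v_m=(-1)^m+O(\varepsilon_m)$ for all $m$.

Block $m$ consists of the following states, in this order:

$$\begin{aligned}&d^0=t_mv_m, &&g^0=-d^0,\\ &d^j=\tfrac12(1+i)^jt_mv_m, &&g^j=-(1+i)d^j\qquad(1\le j\le N_m),\\ &d^*=(\sin\theta_m)\,v_{m+1}, &&g^*=iv_m.\end{aligned}$$

Here superscripts on $d$ and $g$ are labels. We have $d^{N_m}=-\varepsilon_mv_m$, and the last state has shape $(\sin\theta_m,\cos\theta_m)$. Lemma 4(ii) applies to every transition in the block. The angle is $\pi/4$, except at the last transition, where it is $\theta_m$.

For the transition to the next block, write $t=t_{m+1}$ and $\delta=\sin\theta_m$, so that $t\le\eta\delta$. Formula (1.2) gives $\beta=t/(\delta-t)$. The new direction is thus the point nearest to the origin on the segment from $tv_{m+1}$ to $t\delta(\delta-t)^{-1}v_{m+1}$. This is $tv_{m+1}$, as required. The inner product of the new gradient with $d^*$ is $-t\delta\in[-\eta\delta^2,0]$.

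The points and values of block $m$ are

$$\begin{aligned}&x^0=P_m-d^1,&&\varphi^0=40\varepsilon_m+|d^1|^2,\\ &x^j=P_m-id^j,&&\varphi^j=40\varepsilon_m-|d^j|^2\qquad(1\le j\le N_m),\\ &x^*=Q_m,&&\varphi^*=20\varepsilon_m.\end{aligned}$$

The steps of the spiral $x^0,\dots,x^{N_m}$ have $\alpha=1$ and satisfy (4.1) with equality. Choose $P_1$, and then the lengths of the two remaining steps of each block, so that

$$\operatorname{Re}P_m=(-1)^m(2+\sigma_m),\qquad\operatorname{Re}Q_m=(-1)^m(1+\sigma_m).$$

These lengths are $1+O(\varepsilon_m)$ and $3+O(\sigma_m)$, so they are at most 4. Each of the two steps has $\varepsilon_m\le\delta_k\le2\varepsilon_m$ and lowers the value by at least $8\varepsilon_m$. Hence it satisfies (4.1). Its index $k$ is at least $N_m$, so $\alpha_k\le4/\varepsilon_m\le4M_k$.

The imaginary parts of the points change by $O(\varepsilon_m)$ during block $m$ and the passage to the next block. After a vertical translation, every point of block $m$ has imaginary part $O(\varepsilon_m)$.

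We now check (4.2). Take two points of one spiral, and let $r$ be the larger of their distances from $P_m$. The points are at least $r/4$ apart. Their gradients have norm at most $\sqrt2\,r$, and their values differ by at most $2r^2$. So (4.2) holds for them.

Next take points of blocks $m<m'$ which lie near the same one of $\pm1,\pm2$. Their distance is at least $\sigma_m/2$. Their values and their gradients differ by $O(\varepsilon_m)$. Also $\langle g_k,x_l-x_k\rangle=O(\varepsilon_m)$, because $g_k$ is either $O(\varepsilon_m)$ or $\pm i+O(\varepsilon_m)$. Since $\varepsilon_m=\sigma_m^2$, (4.2) follows.

All other pairs are uniformly separated. The first state has $d=-g$, so these data form an orbit. □

## 5. Necessary and sufficient conditions

Replacing $f$ by $Kf$, with $K\ge1$, turns a run into a run with the same iterates, gradients $Kg_k$ and step sizes $\alpha_k/K$. A bound $\sup\alpha_k/M_k<\infty$ can therefore be converted into $\alpha_k\le M_k$. We can now prove the main result.

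**THEOREM 4** Fix $n\ge2$, parameters $0<\mu<\eta<1$, a modulus $\omega$ and a positive non-decreasing sequence $\{M_k\}$. Consider all infinite runs with $\alpha_k\le M_k$, on all functions in $C^{1,\omega}(\mathbb R^n)$ which are bounded below.

(i) All these runs satisfy $\lim\|g_k\|=0$ if and only if $\{M_k\}$ is bounded.

(ii) All these runs satisfy $\liminf\|g_k\|=0$ if and only if either $\{M_k\}$ is bounded, or

$$\omega'(0)<\infty\quad\text{and}\quad\sum_k1/M_k=\infty.$$

Both equivalences remain true if only coercive functions are considered.

*Proof.* If $\{M_k\}$ is bounded, Theorem 1 gives (1.3). If $\omega'(0)<\infty$, concavity gives $\omega(t)\le\omega'(0)t$, so the gradient is Lipschitz. Theorem 2 then gives (1.4) when $\sum1/M_k=\infty$.

For necessity, we realize the orbits of Section 4 by Lemma 3 and rescale as above. If $\{M_k\}$ is unbounded, Lemma 8 violates (1.3). If $\sum1/M_k<\infty$, Lemma 6 violates (1.4). Both examples serve for every modulus.

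Finally, let $\{M_k\}$ be unbounded and $\omega'(0)=\infty$. Apply Lemma 7 with $N_m$ so large that $M_{N_m}\ge1/\varepsilon_m$. The last index $k$ of block $m$ is at least $N_m$, so $\alpha_k\le3M_k$ there. Hence $\alpha_k/M_k$ is bounded, and (1.4) fails.

For $n>2$, add $\sqrt{1+\|z\|^2}$ to the planar function, where $z$ denotes the other coordinates, and start from $z=0$. □

By the last assertion of Lemma 8, part (i) remains true if the strong Wolfe-type condition is imposed. In particular, the conclusion (1.4) of Theorem 3(i) cannot be improved to (1.3).

Our last theorem shows that (3.3) is sharp up to a factor depending only on $\mu$ and $\eta$. It also shows that Theorem 1 admits no uniform rate for any non-Lipschitz modulus.

**THEOREM 5**

(i) There are absolute constants $c,C>0$ with the following property. Let $N\ge1$, $L>0$, $\Delta>0$ and $M_0,\dots,M_{N-1}\ge C/L$. Then there are a function $f\in C^\infty(\mathbb R^2)$ with $L$-Lipschitz gradient, and $N$ steps of the Algorithm with $\alpha_k\le M_k$, such that $f(x_0)-\inf f\le\Delta$ and

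$$\min_{0\le k\le N}\|g_k\|^2\ge\frac{c\,L^2\Delta}{L+\sum_{k<N}1/M_k}.$$

(ii) Let $\omega'(0)=\infty$ and $M>0$. There are constants $H$ and $\Delta$ such that, for every $N$, some coercive function on $\mathbb R^2$ satisfying (1.5) admits $N$ steps with $\alpha_k\le M$, $f(x_0)-\inf f\le\Delta$ and $\min_{k\le N}\|g_k\|\ge1$.

*Proof.* (i) Given $b_0,\dots,b_{N-1}\in(0,\tau]$, put

$$e_j=\max_{k<N}\,b_k(1-\tau)^{|j-\lfloor k/2\rfloor|}.$$

Then $1-\tau\le q_j\le(1-\tau)^{-1}$, so Lemma 5 applies. We have $\delta_k\ge b_k/2$ for $k<N$, and $\sum_je_j\le(2/\tau)\sum_kb_k$. Using Lemma 4(iii), replace state 0 by one of shape $(1,0)$. Its direction has argument in $(-\pi/6,0)$.

Take $x_1=0$. Let $\ell_k=4$ if $6$ divides $k$, and $\ell_k=1$ otherwise. Then $x_1,\dots,x_6$ are the vertices of a regular hexagon of side one, with real parts in $[-\frac32,\frac12]$. Moreover, $x_{k+6}=x_k+3$ for $k\ge1$, and $\operatorname{Re}x_0<-3$. The points are therefore at least one apart, and $\operatorname{Re}x_k=k/2+O(1)$.

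For $0\le k\le N$ put $\varphi_k=\sum_{j=k}^{N-1}\ell_j\delta_j$. This gives a finite orbit with $|g_k|\ge1$ and $\alpha_k\le8/b_k$.

The polygonal function through the points $(k/2,\varphi_k)$, extended by constants, is non-negative and has slopes bounded by 8 in absolute value. Let $\psi$ be its convolution with a fixed smooth, compactly supported probability density. Then $\psi\ge0$, and $\psi'$, $\psi''$ and $\psi(\operatorname{Re}x_k)-\varphi_k$ are bounded by absolute constants.

Fix a smooth function $\chi$, equal to one near the origin and supported in $|x|\le\frac13$. Define

$$\hat f(x)=\psi(\operatorname{Re}x)+\sum_{k=0}^N\chi(x-x_k)\big[\varphi_k+\langle g_k,x-x_k\rangle-\psi(\operatorname{Re}x)\big].$$

This function realizes the orbit. The summands have disjoint supports and are uniformly bounded in $C^2$. So there is an absolute constant $K\ge1$ such that $\nabla\hat f$ is $K$-Lipschitz and

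$$\hat f(x_0)-\inf\hat f\le K\Big(1+\sum_{k<N} b_k\Big).$$

Now take $C=8K/\tau$ and $b_k=8K/(LM_k)$. Define $r>0$ by $Lr^2(1+\sum b_k)=\Delta$, and put

$$f(x)=\frac{Lr^2}{K}\,\hat f(x/r).$$

Its gradient is $L$-Lipschitz. The points $rx_k$ form a run whose initial gap is at most $\Delta$ and whose step sizes are $K\alpha_k/L\le M_k$. Along this run,

$$\|\nabla f(rx_k)\|^2\ge\frac{L^2r^2}{K^2}\ge\frac{L^2\Delta}{8K^3\big(L+\sum_{j<N}1/M_j\big)}.$$

(ii) Apply Lemmas 7 and 3 with $N_1>N$, and multiply the function by $\max\{1,5/M\}$. The resulting bounds on $H$ and on the gap do not depend on $N_1$. □
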